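# Unconditional Continuation of Maximum Entropy Least Squares Solutions and the Parity of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy weighted least squares fits an overdetermined system $Ax=b$ by maximizing the entropy of the weights at a prescribed mean squared error $E$. Iavernaro, Lazzo and Pisani constructed a branch of solutions starting at ordinary least squares. Under nondegeneracy assumptions, they continued it up to the first singular point. We remove these assumptions and determine how far continuation can go when singular points are crossed.

For every inconsistent system of full column rank $n$, a path of stationary points joins ordinary least squares to a face of even dimension of the hyperplane arrangement defined by the equations. In particular, if $n$ is odd, the error can always be driven to zero. The restriction is sharp. For every even $n$ there is an open set of systems on which no path of stationary points from ordinary least squares lowers the error by even one percent.

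We also show that a local branch of global maximizers always exists, and that the coercivity hypothesis of the earlier theory is automatically satisfied.

## 1. Introduction

Ordinary Least Squares (OLS) gives equal weight to all equations of an overdetermined system, so a few gross errors can ruin the fit. Giordano and Iavernaro [9] proposed to prescribe the weighted mean squared error $E$ and to choose the weights of largest Shannon entropy that attain it. The method was later extended to splines [1, 4]. A related scheme, which bounds the entropy and minimizes the error, appears in [14].

The problem is nonconvex. In practice it is solved by lowering $E$ gradually from its OLS value $E_{\rm uw}$, and Iavernaro, Lazzo and Pisani [10] gave this procedure an analytical basis. Their Theorem 1 produces a smooth branch of local maximizers on an unspecified interval $(E_{\rm uw}-\Delta,E_{\rm uw})$, provided the OLS residuals do not all have the same modulus. Their Theorem 2 lists three ways in which the branch may break down. Two are excluded by assuming uniform coercivity of the weighted normal matrix. The third, a singular Jacobian, ends the analysis.

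The same stationarity equations arise from the Welsch loss and from negatively tilted risk minimization. Following their solutions is an instance of graduated nonconvexity [3] or deterministic annealing [8]. Continuity of the path is observed empirically in [12], and statistical conditions for a unique stationary point are given in [16]. We know of no earlier result that decides, for arbitrary data, where the path can end.

Our main result, Theorem 3, answers this question and is shown to be sharp in Theorem 5. Assuming only that $A$ has full column rank $n$ and that $Ax=b$ is inconsistent, we prove the following.

- A local branch always exists and consists of *global* maximizers. Under the hypothesis of [10], we give an explicit $\Delta$ that is optimal in the worst case up to an absolute factor (Theorem 1).
- The coercivity assumption always holds, and a singular Jacobian is the only cause of breakdown (Theorems 2 and 4).
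- Continuation through singular points is always possible. It leads to a point where the equations satisfied exactly have rank $n-k$, with $k$ **even**. For odd $n$ it therefore reaches every level $E\in(0,E_{\rm uw}]$ (Theorem 3).
- Every even $k$ with $2\le k\le n$ is the only possible outcome on an open set of data. For $k=n$, the error may stay arbitrarily close to $E_{\rm uw}$ on the whole component of OLS (Theorem 5).

Past the first singular point, the path consists of stationary points that need not be maximizers, and $E$ need not be monotone along it.

The tools are classical: the continuation principle of Leray and Schauder [11], generic regularity of homotopy paths [5], and o-minimality [6, 7]. A similar path, starting from the uniform distribution, is used for logit equilibria of games in [13]. Our count of stationary points by bounded faces resembles Varchenko's count, by bounded chambers, of the critical points of a product of powers of linear functions [15].

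Section 2 sets up the problem and Section 3 contains the local theory. Section 4 proves the continuation theorems, and Section 5 describes the limit configurations. Section 6 shows that the results are sharp, and Section 7 concludes.

## 2. Mathematical Formulation of the Problem

Throughout, $A\in\mathbb R^{m\times n}$ has full column rank and rows $a_i^\top$, and $b\notin\operatorname{range}A$. We write $r=r(x)=Ax-b$, $u=(1,\dots,1)^\top$ and $W=\operatorname{diag}(w)$. The OLS solution is $x^*$, its residual is $r^*$, and $E_{\rm uw}=\|r^*\|^2/m>0$. The problem is

$$
\max_{w,\,x}\ H(w)=-\sum_i w_i\log w_i\quad\text{subject to}\quad w\ge0,\quad u^\top w=1,\quad \sum_i w_ir_i(x)^2=E. \tag{$P_E$}
$$

As in [10], a *stationary point* is a solution $y=(\lambda,\mu,w,x)$ of

$$
u^\top w=1,\qquad w^\top r^2=E,\qquad \log w+(1+\lambda)u+\mu r^2=0,\qquad A^\top Wr=0, \tag{1}
$$

where squares and logarithms act componentwise. We denote by $J$ the Jacobian of (1) with respect to $y$.

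The first and third equations determine $w$ and $\lambda=\log Z-1$ as functions of $(\mu,x)$. Accordingly, with $\psi_\mu(t)=te^{-\mu t^2}$, we define

$$
Z=\sum_ie^{-\mu r_i^2},\qquad w_i=\frac{e^{-\mu r_i^2}}{Z},\qquad \mathcal E=\sum_iw_ir_i^2,\qquad G=\sum_i\psi_\mu(r_i)\,a_i .
$$

System (1) becomes $G=0$, $\mathcal E=E$. We also put

$$
v=\sum_iw_i(r_i^2-\mathcal E)^2,\qquad g=\sum_iw_ir_i^3a_i,\qquad \widehat S=\sum_iw_i(1-2\mu r_i^2)\,a_ia_i^\top .
$$

Direct differentiation gives

$$
\nabla_xZ=-2\mu G,\quad \partial_\mu\log Z=-\mathcal E,\quad \partial_\mu\mathcal E=-v,\quad \partial_\mu G=-Zg,\quad \partial_xG=Z\widehat S. \tag{2}
$$

If $\mu\le0$ or $v=0$, then $\mathcal E(\mu,x)\ge\mathcal E(0,x)=\|r\|^2/m\ge E_{\rm uw}$. Hence

$$
\mathcal E<E_{\rm uw}\quad\Longrightarrow\quad \mu>0\ \text{ and }\ v>0. \tag{3}
$$

We therefore study the closed set

$$
\Sigma=\{(\mu,x)\in[0,\infty)\times\mathbb R^n:\ G(\mu,x)=0\}.
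$$

Its only point with $\mu=0$ is the OLS configuration $p^*=(0,x^*)$. Let $\mathcal C$ be the connected component of $p^*$ in $\Sigma$.

We shall use Gibbs' inequality. For every probability vector $\omega$,

$$
H(\omega)\le\mu\sum_i\omega_ir_i(x)^2+\log Z(\mu,x), \tag{4}
$$

with equality exactly when $\omega=w(\mu,x)$.

**Lemma 1.** *Let $\kappa=\frac12+\log m$.*

*(a) There is a compact set $K$ such that $\Sigma\subset[0,\infty)\times K$.*

*(b) For $\mu>0$ we have $0\le\mathcal E-\min_ir_i^2\le(\log m)/\mu$. In particular, $\mu\mathcal E>\kappa$ implies $\widehat S\prec0$.*

*Proof.* Part (a) is known [2]. By Cramer's rule and the Cauchy–Binet formula, the solution of $A^\top Wr=0$ is the average of the solutions of the nonsingular $n\times n$ subsystems $A_Ix=b_I$, with coefficients proportional to $\det(A_I)^2\prod_{i\in I}w_i$. Take their convex hull as $K$.

For (b), combine $\mu\mathcal E+\log Z=H(w)\le\log m$ with $\log Z\ge-\mu\min_i r_i^2$. If $\mu\mathcal E>\kappa$, this gives $2\mu r_i^2>1$ for all $i$. ∎

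**Lemma 2.** *At a point of $\Sigma$ with $v>0$, put $T=\widehat S+2\mu gg^\top/v$. Then $J$ is nonsingular if and only if $T$ is. In that case the nearby solutions of (1) form an analytic curve parameterized by $E$, and*

$$
\mu'(E)=-\frac{\det\widehat S}{v\det T}. \tag{5}
$$

*If $T\succ0$ and $\mu>0$, the point is a strict local maximizer of $(P_E)$.*

*Proof.* The block of $J$ used to eliminate $(\lambda,w)$ is $\begin{pmatrix}0&u^\top\\u&W^{-1}\end{pmatrix}$, which is nonsingular. Its Schur complement is the Jacobian of $(\mu,x)\mapsto(\mathcal E,G/Z)$. On $\Sigma$ this Jacobian equals

$$
\begin{pmatrix}-v&-2\mu g^\top\\-g&\widehat S\end{pmatrix},
$$

and its determinant is $-v\det T$. The implicit function theorem and Cramer's rule give the first assertions.

Now fix $E$. For $x'$ near $x$, solve $\mathcal E(\tilde\mu(x'),x')=E$ with $\tilde\mu(x)=\mu$, and set $\Psi(x')=\tilde\mu E+\log Z(\tilde\mu,x')$. By (2), $\nabla\Psi=-2\tilde\mu G/Z$. Since $\nabla\tilde\mu(x)=-2\mu g/v$, we have $\nabla^2\Psi(x)=-2\mu T\prec0$. By (4), every feasible $(\omega,x')$ with $x'$ near $x$ satisfies $H(\omega)\le\Psi(x')\le\Psi(x)=H(w)$, with equality only at $(w,x)$. ∎

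We rely on two standard facts.

**(O)** Sets and maps described by first-order formulas in polynomials, $\exp$ and $\log$ are *definable* in the o-minimal structure $\mathbb R_{\rm an,exp}$, and the following hold [6, 7].

- A definable set has finitely many connected components. Each is definable, and any two of its points are joined by a continuous definable path in it.
- A definable function of one variable is analytic and monotone on each of finitely many open intervals, which cover its domain up to finitely many points. If bounded, it therefore has one-sided limits.
- A definable family of nonempty sets admits a definable selection.

**(D)** Let $U$ be bounded and relatively open in $[0,L]\times\mathbb R^n$, and suppose $G\ne0$ on its relative boundary. Then the Brouwer degree of $G(\mu,\cdot)$ on the slice $U_\mu$ does not depend on $\mu$ [11].

## 3. Local results

Let $v^*=v(p^*)=\frac1m\sum_i\big((r_i^*)^2-E_{\rm uw}\big)^2$. The hypothesis of [10, Theorem 1] is $v^*>0$.

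**Theorem 1.** *There exist $\Delta>0$ and an analytic map $E\mapsto(\mu(E),x(E))\in\mathcal C$ on $(E_{\rm uw}-\Delta,E_{\rm uw})$ such that $\mu(E)>0$, the pair $(w(E),x(E))$ is a global maximizer of $(P_E)$, and this pair tends to $(u/m,x^*)$ as $E\uparrow E_{\rm uw}$. Moreover:*

*(a) if $v^*>0$, one may take $\Delta=v^*/(9\|r^*\|^2)$, the global maximizer is unique, and $\mu(E)\to0$;*

*(b) if $v^*=0$, then $\mu(E)\to1/(2E_{\rm uw})$.*

*Proof.* (a) Let $0<\mu\le\mu_1:=1/(3\|r^*\|^2)$. If $Z(\mu,x)\ge Z(\mu,x^*)$, then

$$
\sum_i\big(1-e^{-\mu r_i(x)^2}\big)\le\mu\|r^*\|^2\le\tfrac13<1-e^{-1/2},
$$

so $2\mu r_i(x)^2<1$ for all $i$. These inequalities define a bounded convex set on which $\widehat S\succ0$ and $Z(\mu,\cdot)$ is strictly concave. Hence $Z(\mu,\cdot)$ has a unique global maximizer $\xi(\mu)$.

By uniqueness and Lemma 1(a), $\xi$ is continuous and extends continuously by $\xi(0)=x^*$. It is analytic by the implicit function theorem, with $\xi'=\widehat S^{-1}g$. The function $E(\mu)=\mathcal E(\mu,\xi(\mu))$ satisfies

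$$
E'(\mu)=-v-2\mu\, g^\top\widehat S^{-1}g\le-v .
$$

Since $E'(0)=-v^*<0$, (3) gives $E'<0$ throughout, so $E(\mu)$ has an analytic inverse. By (4), any $(\omega,x)$ feasible at level $E(\mu)$ satisfies

$$
H(\omega)\le\mu E(\mu)+\log Z(\mu,x)\le\mu E(\mu)+\log Z(\mu,\xi(\mu)).
$$

Equality holds exactly at $(w(\mu,\xi(\mu)),\xi(\mu))$, which is therefore the unique global maximizer.

It remains to bound $E(\mu_1)$. By (2),

$$
\mu_1E(\mu_1)\le\int_0^{\mu_1}E(\mu)\,d\mu=\log\frac m{Z(\mu_1,\xi(\mu_1))}\le\log\frac m{Z(\mu_1,x^*)}=\int_0^{\mu_1}\mathcal E(\mu,x^*)\,d\mu .
$$

On $[0,\mu_1]$ we have $w_i(\mu,x^*)\ge e^{-1/3}/m$. Thus $v(\mu,x^*)\ge e^{-1/3}v^*$ and $\mathcal E(\mu,x^*)\le E_{\rm uw}-e^{-1/3}v^*\mu$. It follows that $E(\mu_1)\le E_{\rm uw}-v^*/(6e^{1/3}\|r^*\|^2)$, and $6e^{1/3}<9$.

(b) For positive $w$, let $\phi(w)=\min_x\sum_iw_ir_i(x)^2$. This function is continuous, and $w$ is feasible at level $E$ for some $x$ exactly when $\phi(w)\le E$.

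Choose $i$ with $a_i\ne0$ and put $w=(1-t)u/m+te_i$, where $0<t<1$. Then $w^\top(r^*)^2=E_{\rm uw}$ and $A^\top Wr^*=tr_i^*a_i\ne0$, so $\phi(w)<E_{\rm uw}$. Hence the supremum in $(P_E)$ tends to $\log m$ as $E\uparrow E_{\rm uw}$.

On the boundary of the simplex, $H\le\log(m-1)$. For $E$ close to $E_{\rm uw}$, maximizing sequences therefore have weights bounded away from zero, and hence bounded $x$. So global maximizers exist, and their weights tend to $u/m$.

At a maximizer, $w\ne u/m$. Also $\phi(w)=E$, since otherwise $w$ could be moved toward $u/m$. Thus $A^\top Wr=0$ and $x\to x^*$. The vector $r^2$ is not constant, because $E<E_{\rm uw}$. The Lagrange rule in $w$ then gives $w=w(\mu,x)$ for some $\mu$, and $\mu>0$ by (3).

To find the limit of $\mu$, put $h=x-x^*$, which is nonzero because $r^2$ is not constant. Put also

$$
q_i=r_i^2-\|r\|^2/m=2r_i^*a_i^\top h+O(\|h\|^2).
$$

Then $\mu q_i=\frac1m\sum_j\log w_j-\log w_i\to0$. Since $A$ has full column rank, $\mu\|h\|\to0$. Expanding the normal equations gives

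$$
0=\sum_ie^{-\mu q_i}(r_i^*+a_i^\top h)a_i=(1-2\mu E_{\rm uw})A^\top Ah+O\big((\mu+\mu^2)\|h\|^2\big).
$$

Hence $|1-2\mu E_{\rm uw}|=o(1+\mu)$, that is, $\mu\to1/(2E_{\rm uw})$.

By (O), we can select maximizers analytically on some interval $(E_{\rm uw}-\Delta,E_{\rm uw})$. The resulting branch lies in $\mathcal C$, because its limit belongs to the ray $[0,\infty)\times\{x^*\}\subset\Sigma$. ∎

**Remark 1.** In case (a), Lemma 2 at $p^*$ shows that our branch is the one in [10]. Case (b) covers the four-point data set of [10, Example 2], for which existence was left open. Uniqueness can fail in (b): for $A=(1,1)^\top$ and $b=(-1,1)^\top$, the maximizers have $x\neq0$ and come in pairs $\pm x$.

## 4. Global continuation of the solution branch

### 4.1. The initial value problem

Suppose $v^*>0$. Differentiating (1) gives the equation $y'(E)=J^{-1}e_2$, with the OLS configuration as datum at $E_{\rm uw}$. Let $(E_{\min},E_{\rm uw}]$ be the maximal interval of its solution. We call this solution the *regular branch*.

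In [10], the bound on $\mu$ along this branch comes from a duality argument that treats stationary points as global maximizers. They need not be, as Example 1 will show, so we argue differently.

**Theorem 2.** *For $E_{\min}<E<E_{\rm uw}$, the regular branch consists of strict local maximizers, and $0<\mu(E)\le\kappa/E$. If $E_{\min}>0$, then $y(E)$ converges as $E\downarrow E_{\min}$ to a stationary point with positive weights at which $J$ is singular.*

*Proof.* By (3) and Lemma 2, $T$ is defined and nonsingular along the branch. It equals $A^\top A/m$ at $E_{\rm uw}$, so $T\succ0$ throughout. This proves local maximality. Since $\widehat S$ and $T$ agree as quadratic forms on $g^\perp$, it also shows that

$$
\widehat S\ \text{ has at most one nonpositive eigenvalue.} \tag{6}
$$

For $n\ge2$, (6) and Lemma 1(b) give $\mu E\le\kappa$. For $n=1$, wherever $\mu E>\kappa$ we have $\widehat S<0$, so $(\mu E)'>0$ by (5). The inequality $\mu E>\kappa$ would then persist up to $E_{\rm uw}$, where $\mu=0$. This is impossible.

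Let $\Gamma=\{(\mu(E),x(E)):E_{\min}<E<E_{\rm uw}\}$. It lies in the definable set

$$
\Sigma'=\{p\in\Sigma:\ \mathcal E<E_{\rm uw},\ \det T\ne0\},
$$

and it is open there by Lemma 2. It is also closed in $\Sigma'$. Indeed, a limit point in $\Sigma'\setminus\Gamma$ would have level $E_{\min}$, and Lemma 2 would extend the solution.

Thus $\Gamma$ is a component of $\Sigma'$ and is definable. If $E_{\min}>0$, it is bounded, so by (O) it converges to a point of $\Sigma\setminus\Sigma'$ of level $E_{\min}$. There $T$, and hence $J$, is singular. ∎

### 4.2. Stationary points for large $\mu$

A *face* is a nonempty set of the form $\mathcal F=\{x:\operatorname{sign}r(x)=\sigma\}$, where $\sigma\in\{-1,0,1\}^m$. The faces partition $\mathbb R^n$.

Given a face, let $S=\{i:\sigma_i=0\}$, let $A_S$ consist of the rows indexed by $S$, and let $N=\ker A_S$. Then $\mathcal F$ is a relatively open convex subset of a translate of $N$, and $\dim\mathcal F=n-\operatorname{rank}A_S$. Since the system is inconsistent, $S$ omits at least one index.

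**Lemma 3.** *Consider a sequence $(\mu,x)\in\Sigma$ with $\mu\to\infty$ and $x\to\bar x\in\mathcal F$. Put $d=\min_{j\notin S}|r_j(\bar x)|>0$.*

*(a) For $i\in S$ we have $r_i(x)^2\le e^{-(d^2+o(1))\mu}$.*

*(b) Let $(\mu,x')\in\Sigma$ be a second sequence with the same values of $\mu$, possibly equal to the first, such that $x'$ also converges to a point of $\mathcal F$. Then the matrix*

$$
M=\int_0^1\partial_xG\big(\mu,x+t(x'-x)\big)\,dt
$$

*is eventually nonsingular, with exactly $\dim\mathcal F$ negative eigenvalues.*

*Proof.* (a) For $i\in S$ we have $r_i(x)=a_i^\top(x-\bar x)$. The equation $(x-\bar x)^\top G=0$ therefore reads

$$
\sum_{i\in S}r_i^2e^{-\mu r_i^2}=-\sum_{j\notin S}\psi_\mu(r_j)\,a_j^\top(x-\bar x)\le e^{-(d^2+o(1))\mu}.
$$

Since $r_i\to0$ for $i\in S$, we have $e^{\mu r_i^2}=e^{o(\mu)}$, and (a) follows.

(b) We have $M=\sum_ic_ia_ia_i^\top$, where $c_i$ is the average of $(1-2\mu r_i^2)e^{-\mu r_i^2}$ over the segment $[x,x']$. By (a), $c_i\to1$ for $i\in S$. For $j\notin S$, the residual $r_j$ stays away from zero on the segment, so $c_j\to0$ and eventually $c_j<0$.

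Hence $M$ is eventually negative definite on $N$, because $A$ has full column rank. It is eventually positive definite on $N^\perp$, because $M\to A_S^\top A_S$. The Courant–Fischer principle gives the claim. ∎

**Proposition 1.** *There is $\mu_0$ such that $\Sigma\cap\{\mu>\mu_0\}$ is the disjoint union of the graphs of analytic maps $x_{\mathcal F}:(\mu_0,\infty)\to\mathbb R^n$, one for each bounded face $\mathcal F$. As $\mu\to\infty$, the point $x_{\mathcal F}(\mu)$ converges to a point of $\mathcal F$. On its graph, $\widehat S$ is nonsingular with exactly $\dim\mathcal F$ negative eigenvalues.*

*Proof.* By compactness of $K$ and Lemma 3(b) with $x'=x$, there is $\mu_0$ beyond which $\widehat S$ is nonsingular on $\Sigma$. The projection of $\Sigma\cap\{\mu>\mu_0\}$ onto $(\mu_0,\infty)$ is then a proper local homeomorphism. So this set is a finite disjoint union of analytic graphs.

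Each graph is definable, and its $x$-component is bounded, so it converges. The inertia of $\widehat S$ is constant on each graph and is given by Lemma 3(b). Two graphs with limits in the same face coincide, because $0=G(\mu,x')-G(\mu,x)=M(x'-x)$. It remains to identify the faces that occur.

An unbounded face has a recession direction $z\ne0$, for which $A_Sz=0$ and $\sigma_ja_j^\top z\ge0$ for all $j\notin S$. At least one of these inequalities is strict, since $Az\neq0$. A graph converging to a point of that face would satisfy $z^\top G>0$ for large $\mu$, which is absurd.

Conversely, let $\mathcal F$ be bounded. Fix $x_0\in\mathcal F$ and put $\rho=\min_{j\notin S}|r_j(x_0)|$. Consider the compact convex sets

$$
Q=\{z\in\mathcal F:\ |r_j(z)|\ge\rho/2\ \text{ for } j\notin S\},\qquad P=\{p\in N^\perp:\ \|p\|\le1/\mu\}.
$$

On $Q\times P$ write $Z(\mu,z+p)=Z_1(p)+Z_2(z+p)$, where $Z_1(p)=\sum_{i\in S}e^{-\mu(a_i^\top p)^2}$ and $Z_2$ collects the remaining terms.

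For large $\mu$, this function is convex in $z$, since $2\mu r_j^2>1$ for $j\notin S$. It is concave in $p$, since its Hessian in $p$ is the restriction of $-2\mu(A_S^\top A_S+o(1))$ to $N^\perp$. The minimax theorem provides a saddle point $(z,p)$, with $z$ minimizing and $p$ maximizing. We show that it is interior for large $\mu$.

If $z$ lay on the relative boundary of $Q$, some $|r_j(z)|$ would equal $\rho/2$. Then

$$
Z_2(z+p)\ge e^{-\mu(\rho/2+o(1))^2}>m\,e^{-\mu(\rho-o(1))^2}\ge Z_2(x_0+p),
$$

contrary to minimality. If $\|p\|=1/\mu$, then $Z_1(p)\le Z_1(0)-c/\mu$ for a constant $c>0$. Since $Z_2$ is exponentially small, this contradicts maximality.

Thus $\nabla_xZ(\mu,z+p)=0$. For every large $\mu$ there is therefore a stationary point within distance $1/\mu$ of $Q$, so one of the graphs converges to a point of $Q\subset\mathcal F$. ∎

### 4.3. Global continuation results

We call a bounded face $\mathcal F$ *reachable* if the graph of $x_{\mathcal F}$ lies in $\mathcal C$. By a *path* we mean a continuous curve that is analytic outside finitely many parameter values.

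**Theorem 3 (Main theorem).** *Let $A$ have full column rank $n$, and let $b\notin\operatorname{range}A$. Then*

$$
\sum_{\mathcal F\ \mathrm{reachable}}(-1)^{\dim\mathcal F}=1. \tag{7}
$$

*Moreover, the following statements hold.*

*(a) There is a path of stationary points, starting at the OLS configuration, along which $\mu\to\infty$ and $x$ converges to a point of a bounded face of even dimension.*

*(b) If $n$ is odd, then $\mathcal E\to0$ along this path. In particular, the path passes through every level $E\in(0,E_{\rm uw}]$.*

*(c) If $n$ is even, then either $\mathcal E\to0$ along some path from $p^*$, or $\inf_{\mathcal C}\mathcal E>0$. In the second case exactly one face is reachable, and it has dimension $n$.*

*(d) For almost every $(A,b)$, exactly one face is reachable, and $\mathcal C$ is a single analytic curve. This curve is the forward orbit of $p^*$ under*

$$
\dot\mu=\det\widehat S,\qquad \dot x=\operatorname{adj}(\widehat S)\,g. \tag{8}
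$$

*Proof.* By (O), $\Sigma$ has finitely many components, so $\mathcal C$ and $\Sigma\setminus\mathcal C$ are both closed. Fix $L>\mu_0$. By Lemma 1(a), the parts of these two sets in $[0,L]\times\mathbb R^n$ are compact and disjoint. Hence the first has a bounded, relatively open neighborhood $U$ whose closure misses the second, and (D) applies to $U$.

At $\mu=0$ we have $G=A^\top(Ax-b)$, which has degree $1$. At $\mu=L$, Proposition 1 shows that the degree equals the left side of (7). This proves (7).

(a) By (7), some face $\mathcal F$ of even dimension is reachable. Use (O) to join $p^*$ to $(L,x_{\mathcal F}(L))$ within $\mathcal C$, and then follow the graph of $x_{\mathcal F}$.

(b) If $x_{\mathcal F}(\mu)\to\bar x$, Lemma 1(b) gives $\mathcal E\to\min_ir_i(\bar x)^2$. This limit vanishes exactly when $S\ne\emptyset$. If $n$ is odd and $\dim\mathcal F$ is even, then $\operatorname{rank}A_S\ge1$, so $S\neq\emptyset$. The last assertion follows by continuity.

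(c) If some reachable face has $S\ne\emptyset$, we are in the first case. Otherwise every reachable face has dimension $n$, and (7) shows that there is only one. Then $\mathcal E$ has a positive limit on the only unbounded end of $\mathcal C$, and it is positive on the compact remainder.

(d) Regard $G$ as a function of $(A,b,\mu,x)$, and choose $i$ with $r_i\ne0$. Moving $(a_i,b_i)$ in the direction $(z,z^\top x)$ leaves $r_i$ fixed and changes $G$ at the rate $\psi_\mu(r_i)z$. Thus $G$ is a submersion. By the parametric Sard theorem, for almost every $(A,b)$ the matrix $[-g,\ \widehat S]$ has rank $n$ at every point of $\Sigma$.

For such data, $\Sigma$ is a one-dimensional analytic manifold whose only boundary point is $p^*$. So $\mathcal C$ is a half-line and has just one end. The field (8) is tangent to $\Sigma$ by (2). It never vanishes there, because its entries are, up to sign, the maximal minors of $[-g,\ \widehat S]$. At $p^*$ it points inward, so the forward orbit of $p^*$ is all of $\mathcal C$. ∎

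**Remark 2.** If $v^*>0$, the arc $\Gamma\cup\{p^*\}$ is open in $\Sigma$ and can be left only through its limit at $E_{\min}$. Every path in Theorem 3 therefore extends the whole regular branch. For almost all data, (8) replaces $y'=J^{-1}e_2$ by an equation that never breaks down.

## 5. Asymptotic analysis

We now describe the weights at the ends of $\Sigma$, with no coercivity or maximality assumption.

**Proposition 2.** *Let $\mathcal F$ be a bounded face with $S\ne\emptyset$. Let $\bar x=\lim_{\mu\to\infty} x_{\mathcal F}(\mu)$ and $d=\min_{j\notin S}|r_j(\bar x)|$. Along the graph of $x_{\mathcal F}$,*

$$
w_i\to\frac1{|S|}\quad(i\in S),\qquad w_j\to0\quad(j\notin S),\qquad \frac{\mu}{\log(1/\mathcal E)}\to\frac1{d^2}.
$$

*Proof.* By Lemma 3(a), $e^{-\mu r_i^2}\to1$ for $i\in S$, while the other exponentials tend to zero. This gives the limits of the weights, and $Z\to|S|$. Every term of $Z\mathcal E=\sum_ir_i^2e^{-\mu r_i^2}$ is at most $e^{-(d^2+o(1))\mu}$. A term with $|r_j(\bar x)|=d$ has exactly this size. ∎

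For the regular branch more is true. The following inequality is Assumption 1 of [10].

**Theorem 4.** *If $v^*>0$, there is $s_0>0$ such that*

$$
A^\top W(E)A\succeq s_0^2I\qquad\text{for all }E\in(E_{\min},E_{\rm uw}].
$$

*If $E_{\min}=0$, the regular branch converges to a vertex, that is, to a point where $\operatorname{rank}A_S=n$.*

*Proof.* The matrix $A^\top WA$ is continuous and positive definite along the branch, so it suffices to show that it has a positive definite limit at $E_{\min}$. For $E_{\min}>0$, this follows from Theorem 2.

Let $E_{\min}=0$. Since $\mathcal E$ has a positive minimum on each set $[0,L]\times K$, we have $\mu(E)\to\infty$. The branch therefore eventually lies on one graph $x_{\mathcal F}$.

By (5), $\mu'(E)$ has constant sign there, and this sign must be negative. Hence $\det\widehat S>0$, so $\dim\mathcal F$ is even. By (6), $\dim\mathcal F\le1$. Thus $\mathcal F$ is a vertex, and Proposition 2 gives $A^\top WA\to A_S^\top A_S/|S|\succ0$. ∎

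## 6. Analytical Illustrations

### 6.1. Example 1

Let $n=1$ and $A=u\in\mathbb R^{29}$. Let $b$ have nine entries equal to $0$, ten equal to $1$, and ten equal to $-1$. By symmetry, $x=0$ is stationary for every $\mu$, and $g=0$ there. Hence

$$
ZT=9+20(1-2\mu)e^{-\mu}\ge9-40e^{-3/2}>0 .
$$

The regular branch therefore stays at $x=0$ and has $E_{\min}=0$. Its entropy tends to $\log9$. On the other hand, uniform weights on the ten entries equal to $1$ are feasible at every level, with $x=1+\sqrt E$, and have entropy $\log10$.

So the global optimality in Theorem 1 need not persist along the regular branch. The limiting consistent subset is maximal under inclusion, by Theorem 4, but it need not have the largest cardinality.

### 6.2. Example 2

We now show that the parity condition in Theorem 3 cannot be improved. The idea is to perturb a system with $v^*=0$ so that the branch of OLS avoids the branches on which the error decreases substantially. Let

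$$
A_0=\begin{pmatrix}4&0\\1&2\\1&-2\\-3&1\\-3&-1\end{pmatrix},\qquad
\delta=\begin{pmatrix}0\\1\\-1\\-2\\2\end{pmatrix},\qquad b_\varepsilon=-u-\varepsilon\delta .
$$

Then $A_0^\top u=A_0^\top\delta=0$ and $A_0^\top A_0=\operatorname{diag}(36,10)$. In particular, $x^*=0$. Put $D=(-6,6)\times(-17,\tfrac12)$.

**Lemma 4.** *For the data $(A_0,b_\varepsilon)$ and all sufficiently small $\varepsilon>0$, the map $G$ has no zero on $[0,1]\times\varepsilon\,\partial D$.*

*Proof.* Uniformly for $\mu\in[0,1]$,

$$
e^\mu\psi_\mu(1+t)=1+(1-2\mu)t+(2\mu^2-3\mu)t^2+O(t^3).
$$

At $x=\varepsilon h$ the residuals are $1+\varepsilon(a_i^\top h+\delta_i)$. Hence, uniformly for $h\in\overline D$,

$$
\varepsilon^{-1}e^\mu G=(1-2\mu)\begin{pmatrix}36h_1\\10h_2\end{pmatrix}+\varepsilon(2\mu^2-3\mu)V(h)+O(\varepsilon^2), \tag{9}
$$

where

$$
V(h)=\sum_i(a_i^\top h+\delta_i)^2a_i=\begin{pmatrix}12h_1^2+2h_2^2+32h_2-22\\4h_1h_2+32h_1\end{pmatrix}.
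$$

Suppose that (9) vanishes along a sequence with $\varepsilon\to0$ and $h\in\partial D$. We may assume that $h$ converges. Since $0\notin\partial D$, we have $\mu\to\frac12$, so $2\mu^2-3\mu\to-1$. Taking the determinant of (9) with $(36h_1,10h_2)^\top$ and dividing by $\varepsilon$ shows that the limit of $h$ is a zero of

$$
f(h)=36h_1V_2-10h_2V_1=24h_1^2(h_2+48)-20h_2(h_2^2+16h_2-11).
$$

However, $f>0$ on $\partial D$. On $h_2=\frac12$ we have $f\ge27.5$, and on $h_2=-17$ we have $f\ge2040$. On the sides $|h_1|=6$, the bound $|(h_2+8)^2-75|\le75$ gives

$$
f\ge24\cdot36\cdot31-20\cdot17\cdot75=1284 .
$$

This contradiction proves the lemma. ∎

**Theorem 5.** *Let $k$ be even with $2\le k\le n$, and let $m=n+3k/2$. There is a nonempty open set of data $(A,b)$ for which exactly one face is reachable, and this face has dimension $k$. If $k=n$ and $0<\eta\le\frac18$, the open set can be chosen so that*

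$$
\mathcal E\ge(1-5\eta)E_{\rm uw}\qquad\text{on all of }\mathcal C .
$$

*Proof.* We first treat the case $n=k$. Let $A_1$ be block diagonal with $k/2$ copies of $A_0$. The polyhedron $\Pi=\{x:A_1x>-\eta u\}$ is bounded, because $u^\top A_1=0$ and $A_1$ has full column rank.

*Step 1: the range $\mu\ge1$.* All data sufficiently close to $(A_1,-u)$ have the following properties:

- $E_{\rm uw}\le1+\eta$, and all residuals at $x=0$ are at least $1-\eta/4$;
- all residuals on $\overline\Pi$ are at least $1-2\eta\ge\frac34$;
- at each point of $\partial\Pi$, some residual is at most $1-\eta/2$.

For $\mu\ge1$, the function $Z(\mu,\cdot)$ is then strictly convex on $\overline\Pi$. So $G(\mu,\cdot)$ has at most one zero in $\overline\Pi$, and such a zero minimizes $Z(\mu,\cdot)$ on $\overline\Pi$.

There is $L\ge1$, independent of the data, such that for $\mu\ge L$ and $x\in\partial\Pi$,

$$
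Z(\mu,x)\ge e^{-\mu(1-\eta/2)^2}>m\,e^{-\mu(1-\eta/4)^2}\ge Z(\mu,0).
$$

Thus $G\neq0$ on $[L,\infty)\times\partial\Pi$. For the data $(A_1,-u)$ themselves, the unique zero in $\overline\Pi$ is $x=0$, so $G\ne0$ on the compact set $[1,L]\times\partial\Pi$. This persists under small perturbations. We obtain an open neighborhood $\mathcal N_0$ of $(A_1,-u)$ on which the three properties hold and $G\ne0$ on $[1,\infty)\times\partial\Pi$.

*Step 2: the range $\mu\le1$.* Let $b_1$ consist of $k/2$ copies of $b_\varepsilon$, and let $B=(\varepsilon D)^{k/2}$. Fix $\varepsilon$ so small that Lemma 4 applies, $\overline B\subset\Pi$, and $(A_1,b_1)\in\mathcal N_0$.

For these data, $G$ splits into independent blocks. Hence $G\ne0$ on $[0,1]\times\partial B$, and $x^*=0\in B$. Both $G\ne0$ on this compact set and $x^*\in B$ persist on an open neighborhood $\mathcal N\subset\mathcal N_0$ of $(A_1,b_1)$.

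For data in $\mathcal N$, (D) shows that $G(1,\cdot)$ has a zero in $B$. By Step 1, it has none in $\overline\Pi\setminus B$. Thus $G$ does not vanish on the relative boundary of

$$
\Omega=\big([0,\infty)\times B\big)\cup\big((1,\infty)\times\Pi\big),
$$

which is open in $[0,\infty)\times\mathbb R^k$. Since $p^*\in\Omega$, we conclude that $\mathcal C\subset\Omega$.

All residuals on $\mathcal C$ are therefore at least $1-2\eta$. The only reachable face is $\{r>0\}$, which has dimension $k$, and

$$
\mathcal E\ge(1-2\eta)^2\ge(1-5\eta)(1+\eta)\ge(1-5\eta)E_{\rm uw}.
$$

*Step 3: the case $n>k$.* Append to $(A_1,b_1)$ the unknowns $z\in\mathbb R^{n-k}$ and the equations $z=0$. For any nearby system, use its last $n-k$ residuals as the coordinates $z$. This affine change of variables preserves stationarity and faces.

The other residuals take the form $Ax+Cz-b$, with $(A,b)$ close to $(A_1,b_1)$ and $C$ small. We may assume that $(A,b-Cz)\in\mathcal N$ whenever $\|z\|_\infty\le1$. Put

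$$
\Omega'=\{(\mu,x,z):\ (\mu,x)\in\Omega,\ \|z\|_\infty<(1+\mu)^{-1/2}\}.
$$

At a boundary point with $(\mu,x)\in\partial\Omega$, the $x$-component of $G$ is nonzero by Step 2. At a boundary point with $|z_j|=(1+\mu)^{-1/2}$, the $z_j$-component of $G$ is $\psi_\mu(z_j)+\sum_iC_{ij}\psi_\mu(r_i)$. The first term has modulus at least $e^{-1}(1+\mu)^{-1/2}$. The sum is $O(\|C\|e^{-\mu/2})$, because the $r_i$ are bounded and at least $\frac34$. For small $C$, this component is therefore nonzero for every $\mu$.

The OLS solution is close to the origin, so $p^*\in\Omega'$ and $\mathcal C\subset\Omega'$. On a reachable face, $z=0$ and all other residuals are positive. These conditions determine a single face, of dimension $k$. ∎

**Remark 3.** The same example shows that the radius in Theorem 1(a) is optimal in the worst case, up to an absolute factor. For $(A_0,b_\varepsilon)$ we have $v^*/\|r^*\|^2\sim8\varepsilon^2/5$.

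The regular branch cannot cross $[0,1]\times\varepsilon\,\partial D$, by Lemma 4. It cannot reach $\{1\}\times\varepsilon D$ either, since there $\widehat S\prec0$, contrary to (6). On $[0,1]\times\varepsilon D$ we have $v=O(\varepsilon^2)$, so (2) gives $\mathcal E\ge E_{\rm uw}-O(\varepsilon^2)$. Hence $E_{\rm uw}-E_{\min}=O(v^*/\|r^*\|^2)$ as $\varepsilon\to0$.

## 7. Conclusions

The existence and continuation theory of maximum entropy least squares needs no hypothesis beyond full column rank and inconsistency. Singular points can always be crossed, and the OLS configuration is always connected to a bounded face of even dimension. Continuation to zero error is guaranteed for all systems with $n$ unknowns if and only if $n$ is odd. Even for odd $n\ge3$, the limit may satisfy only one equation exactly, as the case $k=n-1$ of Theorem 5 shows.

Our counterexamples use general matrices. We have not determined whether the obstruction in even dimension also occurs for polynomial or spline designs.
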